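\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{system}{System}
\newtheorem{problem}{Problem}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\cG}{\mathcal{G}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\ybar}{\overline{\mathbf{y}}}
\DeclareMathOperator{\sgn}{sgn}

\title{A Short Proof of Near-Optimality for Mean Field Foragers}
\author{Claude}
\date{Autonomous unpublished manuscript}

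\begin{document}
\maketitle

\begin{abstract}
Foraging agents can find shortest routes by marking their environment with two pheromones. Jarne Ornia, Zufiria and Mazo proposed a mean field model of such a swarm. Their main theorem states that its stationary distribution approaches a distribution on shortest paths as the exploration rate $\varepsilon$ tends to zero. We give a short, self-contained proof under their assumptions: a finite connected graph with an odd cycle, and one source and one target at distance at least two. The key step averages one entrywise inequality over a round trip. The error is at most an explicit multiple of $\varepsilon$, and at most $6|\cV|\varepsilon$ on a graph with $|\cV|$ vertices if neither source nor target is a cut vertex. We also correct the description of the limit. The original formula for dividing agents among tied shortest paths is valid when every edge at the source or target lies in a triangle, but fails on a graph with five vertices.
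\end{abstract}

\section{INTRODUCTION}

A large group of simple robots can solve a routing problem that none of its members is able to represent. Foraging is the standard example: the group must locate a target and then shuttle between it and a source along a shortest route. Ants coordinate this task through marks left on the ground, a mechanism called \emph{stigmergy}.

Panait and Luke \cite{PL} treat such marks as utility values, with one pheromone for each direction of travel. Jarne Ornia, Zufiria and Mazo \cite{JZM} study a swarm of this kind on a graph, where agents follow the pheromone gradient but take a random step with probability $\varepsilon$. They pass to infinitely many agents and show that the pheromone field converges. Their analysis leads to an optimality theorem \cite[Theorem 6]{JZM}: the stationary agent distribution $\by(\infty)$ satisfies
\begin{equation}\label{eq:goal}
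\|\by(\infty)-\ybar\|_1\le\beta(\varepsilon)
\end{equation}
for a function $\beta$ of class $\mathcal K_\infty$, where $\ybar$ is carried by shortest paths.

Their proof is the only one we know. It obtains $\by(\infty)$ from results on infinite products of stochastic matrices \cite{JM,QCA}, and checks through sums over paths that $\ybar$ is an eigenvector of the limiting greedy matrix. It then writes a singular linear system for $\by(\infty)-\ybar$, and adds rows along all shortest paths to argue that replacing one row makes the system invertible. The result is linear in $\varepsilon$, with the norm of the inverse in the constant.

Related questions arise in other fields. Perturbation theory for Markov chains typically bounds the change in a stationary distribution by the one-step error times a mixing time (see the survey \cite{RSQ}). Our argument follows this principle, using Doeblin's classical idea of bounding transition probabilities below by a common distribution (see \cite{LP}). The greedy chain is periodic, so we apply the idea to a time average. In dynamic programming, turnpike theorems \cite{Sh} say that the greedy choices of value iteration are eventually optimal. Whether tied choices settle is a separate question, and Madani \cite{Ma} notes that without discounting they may switch forever.

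This note has two aims, both under the assumptions of \cite{JZM} recalled in Section \ref{sec:model}.
\begin{enumerate}
\item To prove \eqref{eq:goal}, including the existence of the limits, with an explicit linear $\beta$ (Theorem \ref{thm:main}). The only outside result needed is the convergence theorem for one fixed finite Markov chain.
\item To identify $\ybar$ correctly. In \cite{JZM} the limit of the greedy matrices is taken to be the greedy matrix of the limit weights. Whenever this is so, our $\ybar$ is exactly theirs, and we prove that it is so on triangular grids. On other graphs their formula can make \eqref{eq:goal} false (Section \ref{sec:example}), while Theorem \ref{thm:main} still applies.
\end{enumerate}
The model, the contraction estimate for the weights and the form of their fixed point are due to \cite{JZM}. We prove all that we use, and also include a short proof of the mean field limit.

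\section{Preliminaries}

\subsection{Notation}
Time is discrete, and stochastic matrices are column stochastic. Inequalities and the function $\sgn$ act entrywise, with $\sgn(0)=0$. The vector $\be_x$ is the unit mass at $x$. The class $\mathcal K_\infty$ consists of the continuous, strictly increasing, unbounded functions on $[0,\infty)$ that vanish at $0$.

\subsection{Weighted Graphs}
A graph $\cG=(\cV,\mathcal E)$ is finite, simple and undirected. We write $u\sim v$ for adjacency, $\deg v$ for the degree, and $\delta(u,v)$ for the number of edges in a shortest path. Given weights on the vertices, a \emph{heaviest neighbour} of $v$ is one whose weight is largest among the neighbours of $v$.

\subsection{Limit Theorems}
\begin{theorem}[Markov Chain Convergence {\cite[Chapters 1 and 4]{LP}}]\label{thm:markov}
Let $P$ be a finite, irreducible, aperiodic stochastic matrix. Then all entries of $P^t$ are positive for large $t$. For every probability vector $\by$, the vectors $P^t\by$ converge exponentially to the unique probability vector fixed by $P$, and this vector is positive.
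\end{theorem}
The next inequality is used only in Section \ref{sec:mf}.
\begin{theorem}[Hoeffding's Inequality \cite{Ho}]\label{thm:hoeffding}
The average of $n$ i.i.d.\ random variables in $[0,1]$ differs from its expectation by more than $\eta>0$ with probability at most $2e^{-2n\eta^2}$.
\end{theorem}

\section{Foraging Swarm Model}\label{sec:model}
We recall the model of \cite[System 1]{JZM}. Its parameters are $\varepsilon\in(0,1]$, $\rho,\lambda\in(0,1)$ and $r>0$.

\subsection{Foraging Problem}
The following assumptions hold in every statement below.
\begin{assumption}\label{as:1}
The graph $\cG$ is connected and contains an odd cycle.
\end{assumption}
\begin{assumption}\label{as:2}
There is one source $\cS$ and one target $\cT$, and $k:=\delta(\cS,\cT)\ge2$.
\end{assumption}

\subsection{Agent Dynamics}
Agents move on two copies of $\cG$. The state $v_c$ is the vertex $v$ in copy $c\in\{1,2\}$, and it carries a weight $\bw^c_v$. Agents in copy 1 seek $\cT$ and follow $\bw^2$. Agents in copy 2 seek $\cS$ and follow $\bw^1$. A step to $\cT$ always lands in $\cT_2$, a step to $\cS$ always lands in $\cS_1$, and all other steps stay in the same copy. As states, $\cS$ and $\cT$ mean $\cS_1$ and $\cT_2$.

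A \emph{greedy} step goes to a uniformly chosen heaviest neighbour in the field being followed. We call its matrix $P^\nabla(\bw)$. An \emph{exploring} step goes to a uniformly chosen neighbour, and has matrix $U$. At time $t$ the agents use
\[
P(t,\varepsilon):=(1-\varepsilon)P^\nabla(\bw(t))+\varepsilon U .
\]

\subsection{Weight Dynamics}
Put $\gamma_v=r$ for $v\in\{\cS,\cT\}$ and $\gamma_v=0$ otherwise. If $\mathbf s(t)$ is the indicator vector of the occupied states, then
\begin{equation}\label{eq:w}
\bw^c_v(t+1)=(1-\rho)\bw^c_v(t)+\rho\,\mathbf s_{v_c}(t)\Big(1+\gamma_v+\lambda\max_{u\sim v}\bw^c_u(t)\Big),\qquad \bw(0)=\mathbf 0 .
\end{equation}

\begin{system}\label{sys:finite}
The finite swarm has $n$ agents, all starting at $\cS$. Given the past, they move independently according to $P(t,\varepsilon)$. Their empirical distribution is $\hat\bq(t,n)$, and the weights obey \eqref{eq:w} with $\mathbf s(t)=\sgn\hat\bq(t,n)$.
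\end{system}

\section{Mean Field Swarm}\label{sec:mf}

\begin{system}\label{sys:mf}
The mean field swarm $\Phi$ is given by $\by(0)=\be_\cS$ and $\by(t+1)=P(t,\varepsilon)\by(t)$, where the weights obey \eqref{eq:w} with $\mathbf s(t)=\sgn\by(t)$.
\end{system}

The two systems are linked by \cite[Theorem 4]{JZM}. Later sections do not depend on that result, but the usual coupling with independent particles \cite{Sz} proves it quickly.

\begin{theorem}\label{thm:mf}
For each fixed $t$, $\hat\bq(t,n)\to\by(t)$ almost surely as $n\to\infty$.
\end{theorem}
\begin{proof}[Proof (Theorem \ref{thm:mf})]
Fix $\tau$, and let $\eta>0$ be smaller than every positive entry of $\by(0),\dots,\by(\tau)$. Let $n$ independent walkers start at $\cS$ and use the matrices of $\Phi$. Drive each walker and one agent of System \ref{sys:finite} by the same random numbers. By Theorem \ref{thm:hoeffding}, outside an event of probability $4|\cV|(\tau+1)e^{-2n\eta^2}$ or less, the empirical distribution of the walkers is entrywise within $\eta$ of $\by(t)$ for all $t\le\tau$. It then has the same support as $\by(t)$. The weights depend only on supports, so induction on $t$ shows that up to time $\tau$ the finite swarm has the weights of $\Phi$ and the positions of the walkers. The exceptional probabilities are summable in $n$, and the Borel--Cantelli lemma finishes the proof.
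\end{proof}

\begin{problem}
Show that $\by(t)$ converges, and bound the distance from its limit to a distribution on shortest paths.
\end{problem}

\section{Convergence Guarantees}\label{sec:conv}

From now on we work with $\Phi$. Since $\cT_1$ and $\cS_2$ are never occupied, we use the following distances. Let $d_1(v)$ be the least length of a path from $\cS$ to $v$ that does not have $\cT$ as an inner vertex, or $\infty$ if there is none. Define $d_2$ by exchanging $\cS$ and $\cT$. Thus $d_1(\cT)=d_2(\cS)=k$. Set
\[
\cV^1:=\{v\ne\cT:d_1(v)<\infty\},\quad \cV^2:=\{v\ne\cS:d_2(v)<\infty\},\quad \cX:=\{v_c:v\in\cV^c\}.
\]
We call $d_c(v)$ the \emph{level} of $v\in\cV^c$. Removing or appending the last edge of a path gives
\begin{equation}\label{eq:level}
\min\{d_c(u):u\sim v,\ u\in\cV^c\}=d_c(v)-1\qquad\text{if }0<d_c(v)<\infty .
\end{equation}

\begin{lemma}\label{lem:support}
Each $P(t,\varepsilon)$ restricts to an irreducible, aperiodic stochastic matrix on $\cX$. The vectors $\by(t)$ and $\bw(t)$ vanish outside $\cX$, and $\by(t)$ is positive on $\cX$ for large $t$. The weights $\bw(t)$ do not depend on $\varepsilon$.
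\end{lemma}
\begin{proof}
This is a reachability check, given in Appendix \ref{apx}.
\end{proof}

\begin{theorem}\label{thm:w}
The weights converge to the vector $\bw(\infty)$ that vanishes outside $\cX$ and satisfies
\[
\bw^c_v(\infty)=f(d_c(v))\quad\text{for }v\in\cV^c,\qquad f(j):=\frac1{1-\lambda}+\frac{r\lambda^j}{1-\lambda^2}.
\]
\end{theorem}
\begin{proof}[Proof (Theorem \ref{thm:w})]
The function $f$ is positive and strictly decreasing, with $f(0)=1+r+\lambda f(1)$ and $f(j)=1+\lambda f(j-1)$ for $j\ge1$. For large $t$, the vector $\mathbf s(t)$ is the indicator of $\cX$. The update \eqref{eq:w} then fixes $\bw(\infty)$ by \eqref{eq:level}, and it contracts the maximum norm by the factor $1-\rho+\rho\lambda<1$.
\end{proof}

The map $P^\nabla$ is discontinuous at ties, so convergence of the matrices needs its own argument.

\begin{proposition}\label{prop:Q}
There is a matrix $Q$, independent of $\varepsilon$, with $P^\nabla(\bw(t))=Q$ for all large $t$. Under $Q$, an agent that follows $\bw^c$ from a vertex with $0<d_c<\infty$ lowers $d_c$ by exactly one.
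\end{proposition}
\begin{proof}
Fix $c$ and take $t$ large. By Theorem \ref{thm:w}, vertices of $\cV^c$ on lower levels are strictly heavier than those on higher levels, and all are heavier than the vertices outside $\cV^c$. By \eqref{eq:level}, greedy steps therefore lower $d_c$ as claimed. It remains to show that the order of the weights within each level, ties included, is eventually constant.

A polynomial has eventually constant sign, so it suffices to show that for $u,v$ on the same level
\[
\Delta_{uv}(t):=(1-\rho)^{-t}\big(\bw^c_u(t)-\bw^c_v(t)\big)
\]
equals a polynomial in $t$ for large $t$. This is trivial on level $0$, which has one vertex. If it holds on level $j-1$, then vertices $u,v$ on level $j$ have fixed heaviest neighbours $u',v'$ on level $j-1$ for all large $t$. By \eqref{eq:w},
\[
\Delta_{uv}(t+1)-\Delta_{uv}(t)=\frac{\rho\lambda}{1-\rho}\,\Delta_{u'v'}(t).
\]
Partial sums of a polynomial form a polynomial, which completes the induction.
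\end{proof}

\begin{corollary}\label{cor:y}
For large $t$, $P(t,\varepsilon)$ equals $P(\infty,\varepsilon):=(1-\varepsilon)Q+\varepsilon U$. The distribution $\by(t)$ converges exponentially to a probability vector $\by(\infty)$ with support $\cX$, and $P(\infty,\varepsilon)\by(\infty)=\by(\infty)$.
\end{corollary}
\begin{proof}
Combine Proposition \ref{prop:Q}, Lemma \ref{lem:support} and Theorem \ref{thm:markov}.
\end{proof}

\subsection{On the optimality of the limit}

By Proposition \ref{prop:Q}, an agent driven by $Q$ goes from $\cS$ to $\cT$ in exactly $k$ steps and returns in exactly $k$ steps:
\begin{equation}\label{eq:period}
Q^k\be_\cS=\be_\cT,\qquad Q^k\be_\cT=\be_\cS .
\end{equation}
In particular, it travels along shortest paths.

\begin{definition}\label{def:ybar}
The optimal distribution is the average over one such round trip,
\[
\ybar:=\frac1{2k}\sum_{t=0}^{2k-1}Q^t\be_\cS .
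\]
\end{definition}

Let $\ell$ be the largest finite value taken by $d_1$ or $d_2$, so that $k\le\ell<|\cV|$. Let $\cZ$ consist of the states $v_1\in\cX$ with $d_2(v)=\infty$ and the states $v_2\in\cX$ with $d_1(v)=\infty$. Put $z:=\sum_{v_c\in\cZ}\deg v$. The set $\cZ$ is empty unless $\cS$ or $\cT$ is a cut vertex. In particular it is empty when the doubled graph is strongly connected, as in \cite[Remark 4]{JZM}, and the next lemma is then unnecessary.

\begin{lemma}\label{lem:cut}
The mass $m$ that $\by(\infty)$ gives to $\cZ$ is at most $z\varepsilon$.
\end{lemma}
\begin{proof}
The proof is in Appendix \ref{apx}.
\end{proof}

We can now prove the main theorem.

\begin{theorem}\label{thm:main}
Let $\Phi$ satisfy Assumptions \ref{as:1} and \ref{as:2}, and let $\ybar$ be as in Definition \ref{def:ybar}. For every $\varepsilon\in(0,1]$,
\[
\|\by(\infty)-\ybar\|_1\le\beta(\varepsilon):=(6\ell+2z)\,\varepsilon ,
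\]
and $\beta\in\mathcal K_\infty$. If neither $\cS$ nor $\cT$ is a cut vertex, then $\beta(\varepsilon)\le6|\cV|\varepsilon$.
\end{theorem}
\begin{proof}[Proof (Theorem \ref{thm:main})]
By Proposition \ref{prop:Q}, for each $x\in\cX\setminus\cZ$ there is a $j\le\ell$ with $Q^j\be_x\in\{\be_\cS,\be_\cT\}$. From then on, by \eqref{eq:period}, $Q^t\be_x$ cycles through the $2k$ terms in Definition \ref{def:ybar}. Hence
\begin{equation}\label{eq:avg}
\frac1{2k}\sum_{t=\ell}^{\ell+2k-1}Q^t\be_x=\ybar .
\end{equation}
Write $\by=\by(\infty)$. Since $P(\infty,\varepsilon)\ge(1-\varepsilon)Q\ge0$, for $\ell\le t<\ell+2k\le3\ell$ we have
\[
\by=P(\infty,\varepsilon)^t\,\by\ \ge\ (1-\varepsilon)^{3\ell}\sum_{x\in\cX\setminus\cZ}\by_x\,Q^t\be_x .
\]
Averaging over these $t$ and using \eqref{eq:avg} gives $\by\ge\theta\,\ybar$, where $\theta:=(1-\varepsilon)^{3\ell}(1-m)$. Both $\by$ and $\ybar$ are probability vectors, so
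\[
\|\by-\ybar\|_1=2\sum_x\max\{\ybar_x-\by_x,0\}\le2(1-\theta)\le6\ell\varepsilon+2m\le(6\ell+2z)\,\varepsilon .\qedhere
\]
\end{proof}

\begin{remark}\label{rem:formula}
Theorem \ref{thm:main} contains \cite[Theorem 6]{JZM} in the following sense. Let $N_u^{out}$ be the set of successors of $u$ under $Q=P(\infty,0)$. Expanding the powers in Definition \ref{def:ybar} gives $\ybar_\cS=\ybar_\cT=\frac1{2k}$ and, for any other state $i$ in copy 1,
\begin{equation}\label{eq:paths}
\ybar_i=\frac1{2k}\sum_{p}\ \prod_{u\in p\setminus i}\frac1{|N_u^{out}|}.
\end{equation}
Here $p$ runs over the paths from $\cS$ to $i$ that $Q$ can follow. The same holds in copy 2, with paths from $\cT$.

The vector in \cite{JZM} is given by \eqref{eq:paths} with $p$ running over \emph{all} shortest paths to $i$ when $i$ lies on a shortest path between $\cS$ and $\cT$, and is zero elsewhere. There $Q$ is identified with $P^\nabla(\bw(\infty))$. By Theorem \ref{thm:w} and \eqref{eq:level}, that matrix can follow every shortest path between $\cS$ and $\cT$, so under this identification the two vectors are equal. Moreover, Theorem \ref{thm:main} gives $\ybar=\lim_{\varepsilon\to0}\by(\infty)$. Thus no other vector independent of $\varepsilon$ can satisfy \eqref{eq:goal}.
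\end{remark}

The identification is correct on the triangular grids that motivate \cite{JZM}.

\begin{proposition}\label{prop:tri}
If every edge at $\cS$ or $\cT$ lies in a triangle, then $Q=P^\nabla(\bw(\infty))$.
\end{proposition}
\begin{proof}
The proof is in Appendix \ref{apx}.
\end{proof}

\section{An Example}\label{sec:example}

The range of the sum in \eqref{eq:paths} matters in general. Take the four-cycle $\cS,a,\cT,b$ and add a vertex $g$ adjacent to $\cS$ and $a$. This graph is planar, has no cut vertex, and satisfies both assumptions with $k=2$.

Because of the triangle, $a_1$ is occupied at every time $t\ge1$. The state $b_1$ is empty at times $0$ and $2$. Every neighbour of $b$ is also a neighbour of $a$, so \eqref{eq:w} gives
\[
\bw^1_a(t+1)-\bw^1_b(t+1)\ge(1-\rho)\big(\bw^1_a(t)-\bw^1_b(t)\big),
\]
with strict inequality at $t=2$. Hence $\bw^1_a(t)>\bw^1_b(t)$ for all $t\ge3$, although the two limits are equal. So $Q$ always sends a returning agent from $\cT$ to $a$, whereas $P^\nabla(\bw(\infty))$ chooses evenly between $a$ and $b$.

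Within $\cX$, the state $b_2$ can then be entered only by an exploring step from $\cT$, so $\by_{b_2}(\infty)\le\varepsilon/2$. The formula of \cite{JZM} gives this state the mass $1/(4|N_\cT^{out}|)\ge1/8$, whichever of the two matrices defines $N_\cT^{out}$. With that formula, \eqref{eq:goal} fails as $\varepsilon\to0$.

\section{Discussion}

The optimality bound rests on one property of the greedy dynamics: after $\ell$ steps, the average over a round trip is the same for every starting state in $\cX\setminus\cZ$. An agent avoids exploring throughout that time with probability at least $(1-\varepsilon)^{3\ell}$. This observation replaces both the eigenvector computation and the matrix inversion of \cite{JZM}. Since the transition matrix is eventually constant, no theorem on infinite matrix products is needed either.

The constant in Theorem \ref{thm:main} depends only on $\cG$, $\cS$ and $\cT$, and not on $\rho$, $\lambda$ or $r$. As in \cite{JZM}, the limit $n\to\infty$ is taken before $t\to\infty$. We make no claim about the long-run behaviour of a fixed finite swarm.

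\appendix
\section{Proofs}\label{apx}

\begin{proof}[Proof (Lemma \ref{lem:support})]
Since $\varepsilon>0$, the matrices $P(t,\varepsilon)$ and $U$ have their positive entries in the same places. Agents enter copy 1 only at $\cS$ and leave it exactly when they step to $\cT$, and symmetrically for copy 2. So the states reachable from $\cS$ are exactly those of $\cX$.

An agent can follow any walk of $\cG$, and if the walk ends at the vertex $\cS$ then the agent ends in the state $\cS_1$. By Assumption \ref{as:1}, this state is therefore reachable from all of $\cX$, and it lies on closed walks of length two and of odd length. This proves irreducibility and aperiodicity.

Finally, $\sgn\by(t)=\sgn(U^t\be_\cS)$. This vector is independent of $\varepsilon$, vanishes outside $\cX$, and equals one on $\cX$ for large $t$ by Theorem \ref{thm:markov}. The claims about $\bw(t)$ follow from \eqref{eq:w}.
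\end{proof}

\begin{proof}[Proof (Lemma \ref{lem:cut})]
Write $\by=\by(\infty)$ and $B:=\{v:d_2(v)=\infty\}$. All neighbours of vertices of $B$ lie in $B\cup\{\cS\}$, where $\bw^2$ vanishes. An agent at $v_1$ with $v\in B$ therefore moves to a uniformly chosen neighbour. By Proposition \ref{prop:Q}, under $P(\infty,\varepsilon)$ an agent at $\cS$ enters $B$ only by exploring. Put
\[
h(v):=\frac{\by_{v_1}}{\deg v}\quad(v\in B),\qquad h(\cS):=\frac{\varepsilon\,\by_\cS}{\deg\cS}.
\]
For $v\in B$, stationarity at $v_1$ reads $h(v)\deg v=\sum_{u\sim v}h(u)$. A maximum of $h$ attained in $B$ thus spreads to the neighbours, and along a path to $\cS$. Hence $h\le h(\cS)\le\varepsilon$, that is, $\by_{v_1}\le\varepsilon\deg v$ for $v\in B$. The same argument applies in copy 2, and summing gives $m\le z\varepsilon$.
\end{proof}

\begin{proof}[Proof (Proposition \ref{prop:tri})]
Consider copy 1. Each neighbour $u$ of $\cS$ lies in a triangle $\cS,u,u'$, which avoids $\cT$ because $k\ge2$. By alternating between $u$ and $u'$, an agent can be at $u_1$ at any time $t\ge1$. So a vertex on level $j\ge1$ is occupied exactly at the times $t\ge j$.

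We claim that $\bw^1(t)$ takes a single value $\omega_j(t)$ on each level $j$, with $\omega_1(t)\ge\omega_2(t)\ge\dots\ge0$. This holds at $t=0$. If it holds at time $t$, then the largest neighbouring weight is $\max\{\omega_0(t),\omega_1(t)\}$ on level $1$, by the triangle condition, and $\omega_{j-1}(t)$ on level $j\ge2$. These values and the occupation indicators depend only on $j$ and are non-increasing for $j\ge1$. Level $0$ has one vertex, so \eqref{eq:w} gives the claim at time $t+1$.

Copy 2 is first reached at time $k$. Its level $j\ge1$ is occupied exactly at the times $t\ge k+j$, and the same induction applies. Thus the weights within a level are tied at all times. By Theorem \ref{thm:w}, for large $t$ the entries of $\bw^c(t)$ are ordered exactly as those of $\bw^c(\infty)$, ties included. Hence $Q=P^\nabla(\bw(\infty))$.
\end{proof}

\end{document}
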